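# The Price of Containing Attacks in Online Fog Computing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cooperation lowers the latency of a fog network, but it also lets one compromised node steer the decisions of distant nodes. This paper asks how much latency must be paid to prevent that. The operator lists pairs $(n,a)$, and requires the local processing and neighbor offloading decisions of node $n$ to be independent of the delays and demands at node $a$. Let $F$ be the maximum multicommodity flow between the listed pairs. Suppose that delays are convex and Lipschitz, and that every node has a sufficiently large cloud link with marginal delay at most $\Lambda$. A staged online saddle-point (StOSP) scheme is developed that meets the requirement with one exchange between neighbors per slot. Its queues are bounded independently of the horizon $T$, and its dynamic regret is at most $\Lambda FT/4$ plus a term that is sublinear for slowly varying benchmarks. The coefficient $\Lambda F/4$ is exact. For every topology and every list, provided that servers, demands, and delay slopes are allowed to be large enough, some division of the resources among tasks forces this loss on every compliant policy with sublinear fit. One task suffices when one group of nodes is shielded from another. Disconnecting the listed pairs costs at least $\Lambda/4$ times their minimum multicut, which on $N$ nodes can exceed $F$ by a factor of order $\log N$.**

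***Index Terms*—Attack containment, fog computing, multicommodity flow, online learning, saddle-point method.**

## I. Introduction

Fog networks serve Internet-of-Things (IoT) workloads by passing them between nearby nodes and, when necessary, to the cloud. The nodes coordinate through prices that travel from neighbor to neighbor. A compromised node can exploit this coordination in two ways.

*Corrupted Data:* Its delays and demands can be manipulated, so that correctly computed prices carry the disturbance across the network.

*Corrupted Messages:* It can abandon the protocol and send arbitrary prices and traffic.

Chen, Ling, Shen, and Giannakis [1] cast fog offloading as online convex optimization (OCO) with long-term constraints, and solved it with a thing-adaptive online saddle-point (TAOSP) method. In their experiments with malicious links, they attribute the advantage of TAOSP to stepsizes that soften the impact of an attack on the other nodes. Their analysis does not quantify this effect. It suggests the following question: *if specified nodes must be unable to influence specified others, how much latency does the best policy lose?*

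The literature on OCO with long-term constraints [2]–[6] bounds regret and constraint violation without restricting which data may affect which decision. Such a restriction is called noninterference in computer security [7]. Its distance-based form is the containment radius of Byzantine-tolerant protocols [8]. The direct way to enforce it is to cut the network, as in the recent formulation [9], and the cheapest such cut is a minimum multicut [10].

The closest quantitative results concern locality. For smooth and strongly convex costs, the influence of a node on the optimum can decay exponentially with distance [11], [12]. Lin *et al.* [13] turn this decay into a competitive online policy that uses exact predictions within $r$ hops, provided that neighborhoods grow slowly enough. Piecewise linear delays need not exhibit any decay. Static linear programs with restricted information were studied in [14] and [15], and an error of order $1/r$ after $r$ local rounds can be read off the ergodic rates of splitting methods [16]. To our knowledge, the exact loss has not been determined for a general list of pairs, even when the costs are static.

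This paper makes three contributions.

1) We define the price of containment as the per-slot regret caused by a list of noninterference requirements (Sections II and III).
2) For convex Lipschitz delays and ample cloud links, we develop a deterministic neighbor-to-neighbor scheme whose price is at most $\Lambda/4$ times the minimum *fractional* multicut. Its queues are bounded. If nodes corrupt their messages, the additional loss is controlled by the capacity of the links that touch them (Section IV).
3) Under an additional richness assumption, we prove that this price is optimal, including the constant, on every topology for the worst division of resources among tasks. We also show that disconnection pays the *integral* multicut, so that containment can be achieved without the logarithmic loss of rounding a fractional cut (Sections IV and V).

*Notation:* $[a]^+:=\max\{a,0\}$, and $[a]_0^1$ is the projection of $a$ onto $[0,1]$. For a set of links $\mathcal C$, $R(\mathcal C)$ is its total capacity. Paths, distances, and cuts ignore link directions.

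## II. Online Fog Computation Offloading

This section recalls the model of [1] and states the assumptions used here.

### A. Fog Computing Setup

The network has $N$ nodes and a set $\mathcal E$ of directed links. Node $n$ has incoming links $\mathcal E_n^{\rm in}$, outgoing links $\mathcal E_n^{\rm out}$, a server indexed by $nn$, and a cloud link indexed by $nc$. Servers, links, and cloud links are called *things*. Thing $i$ carries an amount $x_t^i\in[0,R_i]$ in slot $t$, and $\mathcal X$ is the resulting box. Things of zero capacity are deleted.

Write $\chi_t^n:=x_t^{nc}$ and $\mathcal I_n:=\{nn\}\cup\mathcal E_n^{\rm out}$. The vector $(x_t^i)_{i\in\mathcal I_n}$ is the *plan* of node $n$. With demand $d_t^n$, the unserved workload is

$$g_t^n(\mathbf x_t):=d_t^n+\sum_{e\in\mathcal E_n^{\rm in}}x_t^e-\sum_{i\in\mathcal I_n}x_t^i-\chi_t^n. \tag{1}$$

The network delay is $f_t=\sum_n f_t^n$, where $f_t^n$ depends on the cloud amount and the plan of $n$. This covers both the aggregate delay and the maximum delay of [1, eqs. (2), (3)]. In each slot, neighbors exchange messages, decisions are made, and then $(f_t^n,d_t^n)$ is revealed to node $n$. The sequence $(f_t^n,d_t^n)_{t\le T}$ is the *data* of $n$.

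### B. Assumptions and Heterogeneous Tasks

The following conditions hold throughout.

A1: Every $f_t^n$ is convex.

A2: At every point, $f_t^n$ has a subgradient whose cloud entry lies in $[0,\Lambda]$, and whose entry $i\in\mathcal I_n$ has magnitude at most $G_i$. We set $G_{nc}:=\Lambda$.

A3: Demands satisfy $0\le d_t^n\le D_n$, and $R_{nc}\ge D_n+\frac32R(\mathcal E_n^{\rm in})$.

Thus the cloud may be slow, but it can absorb whatever arrives. A3 is not assumed in [1]. The lower bounds need one more condition, which makes the class of instances rich enough. Let $C_n$ be the total capacity of the links incident to $n$.

A4: $R_{nn}\ge C_n$ and $D_n\ge C_n$ for all $n$, and $G_i\ge\Lambda$ for all $i$.

Following [1, Sec. II-A], a node that serves several tasks is split into single-task virtual nodes. A *task mix* gives each of finitely many tasks its own copy of the network. The capacities $R_i$ and demand bounds $D_n$ of the copies add up to at most their physical values. Each copy has its own data and satisfies A1–A3 with the same $\Lambda$ and $G_i$. The union of the copies is again a fog network.

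## III. Containment in Online Fog Computing

We next specify what must be contained and how its cost is measured.

### A. Containment Requirements

A *requirement* is a set $\mathcal P$ of ordered pairs $(n,a)$ of distinct nodes. If $(n,a)\in\mathcal P$, we say that $n$ is *shielded* from the *suspect* $a$.

A policy is *$\mathcal P$-contained* if the sequence of plans of each node is unchanged when the data of its suspects are changed. For randomized policies, its distribution must be unchanged. In a task mix, every copy of $n$ is shielded from every copy of $a$.

The answer to our question involves the linear program

$$F:=\min_{\boldsymbol\ell\ge\mathbf 0}\ \sum_{e\in\mathcal E}R_e\ell_e\quad\text{s.t.}\quad {\rm dist}_{\boldsymbol\ell}(n,a)\ge1\quad\forall(n,a)\in\mathcal P, \tag{2}$$

where ${\rm dist}_{\boldsymbol\ell}$ is the shortest-path distance under the lengths $\ell_e$. An optimal solution with $\ell_e\le1$ exists. By duality, $F$ is the largest total flow that can be routed simultaneously along paths joining pairs of $\mathcal P$ within the link capacities. Restricting $\ell_e$ to $\{0,1\}$ gives the minimum multicut.

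*Remark 1:* The cloud amount is exempt from containment because it has to absorb what the neighbors send. Under the scheme below, shielding $n$ and its in-neighbors from $a$ also makes the cloud amount, queue, and delay of $n$ independent of $a$.

Some assumption like A3 is necessary. Consider a node with unit demand, no server, and no cloud link. Let it have two neighbors that can each serve one unit, exactly one of which has unit demand of its own. If the node is shielded from both, unserved work grows linearly in at least one of the two cases.

### B. Optimality and Feasibility Metrics

A *benchmark* is a sequence $\mathbf u_t\in\mathcal X$ with $g_t^n(\mathbf u_t)\le0$ for all $n$ and $t$. Its variation at thing $i$ is $V_i:=\sum_{t=2}^T|u_t^i-u_{t-1}^i|$. The dynamic regret and fit are

$${\rm Reg}_T(\mathbf u):=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf u_t)\big),\qquad {\rm Fit}_T:=\sum_n\Big[\sum_{t=1}^Tg_t^n(\mathbf x_t)\Big]^+. \tag{3}$$

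Choosing the per-slot minimizers as the benchmark gives the regret of [1]. The fit is the $\ell_1$ version of the one used there. It is at most $\sum_nQ_T^n$, where $Q_t^n:=[Q_{t-1}^n+g_t^n(\mathbf x_t)]^+$, with $Q_0^n=0$, is the queue at node $n$.

Fix any nonnegative variation budget that is $o(T)$. The *price of containment* of a network is

$$\Pi:=\inf\ \limsup_{T\to\infty}\ \frac1T\sup\mathbb E\big[{\rm Reg}_T(\mathbf u)\big]. \tag{4}$$

The supremum is over admissible data and over benchmarks with $\sum_iV_i$ within the budget. The infimum is over families of $\mathcal P$-contained policies, one for each horizon, whose worst-case expected fit is $o(T)$. These policies may be centralized and may even see future data.

## IV. Staged Saddle-Point Method

This section develops StOSP, bounds its regret and queues, and proves a matching lower bound.

### A. Algorithm Development

Every node runs $J$ *stages* in parallel and plays their average. Information that crosses link $e$ moves up by $h_e$ stages, and it expires when it would pass stage $J$. The integers $J\ge1$ and $h_e\in\{0,\dots,J\}$ are fixed in advance so that

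$${\rm dist}_{\mathbf h}(n,a)\ge J\qquad\forall(n,a)\in\mathcal P. \tag{5}$$

If $\boldsymbol\ell$ solves (2) with $\ell_e\le1$, one valid choice is

$$J=\lceil\sqrt T\rceil,\qquad h_e=\lceil J\ell_e\rceil. \tag{6}$$

The basic component is the scalar version of Ader [17, Th. 4]. Given $T$ and $\Gamma$, this deterministic learner outputs $z_t\in[0,1]$ and then receives a slope $\gamma_t\in[-\Gamma,\Gamma]$. For an absolute constant $c_0$ and all $v_1,\dots,v_T\in[0,1]$, it guarantees

$$\sum_{t=1}^T\gamma_t(z_t-v_t)\le c_0\Gamma\sqrt{T(1+P)},\qquad P:=\sum_{t=2}^T|v_t-v_{t-1}|. \tag{7}$$

In stage $j$, node $n$ runs one learner for each $i\in\mathcal I_n$, whose output $s_t^{i,j}$ is the fraction of $R_i$ to be used. It also runs one learner for each $e\in\mathcal E_n^{\rm in}$, whose output $y_t^{e,j}$ is the fraction of $R_e$ that it offers to accept. Collect these outputs in $\mathbf z_t^{n,j}$. For $\mathbf z=(\mathbf s,\mathbf y)$ and $d_0^n:=0$, define

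$$\begin{aligned}
\hat\chi_t^n(\mathbf z)&:=\Big[d_{t-1}^n+\sum_{e\in\mathcal E_n^{\rm in}}R_ey^e-\sum_{i\in\mathcal I_n}R_is^i\Big]^+,\\
\psi_t^n(\mathbf z)&:=f_t^n\big(\hat\chi_t^n(\mathbf z),(R_is^i)_{i\in\mathcal I_n}\big).
\end{aligned} \tag{8}$$

The function $\psi_t^n$ is convex because $f_t^n$ is convex and nondecreasing in its cloud argument. By A2, it has subgradients with entries bounded by $R_i(G_i+\Lambda)$ for $s^i$ and by $\Lambda R_e$ for $y^e$. One of them, $\nabla\psi_t^n$, is selected by a fixed local rule.

For each stage, both ends of link $e$ store a reference flow $\xi_t^{e,j}$ and a price $\pi_t^{e,j}$, initialized to $1/2$. We drop the indices $(e,j,t)$ when they are clear. The prices charged to the sender and credited to the receiver are

$$\alpha:=\pi+s-\xi,\qquad\beta:=\pi-y+\xi. \tag{9}$$

The learners receive the slopes

$$\nabla_{s^{nn}}\psi_t^n,\qquad\nabla_{s^e}\psi_t^n+\Lambda R_e\alpha,\qquad\nabla_{y^e}\psi_t^n-\Lambda R_e\beta, \tag{10}$$

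evaluated at their own stage point $\mathbf z_t^{n,j}$. The link states will stay in $[0,1]^2$, so $\alpha,\beta\in[-1,2]$. A learner for thing $i$ can therefore use $\Gamma=R_i(G_i+3\Lambda)$.

After exchanging $s$ and $y$, the two ends compute

$$\xi^+:=s+y-\xi,\qquad\pi^+:=\pi+s-y. \tag{11}$$

The result moves up by $h_e$ stages, and the vacated stages are reset:

$$\big(\xi_{t+1}^{e,j+h_e},\pi_{t+1}^{e,j+h_e}\big):=\big([\xi^+]_0^1,[\pi^+]_0^1\big),\qquad 1\le j\le J-h_e, \tag{12a}$$

$$\big(\xi_{t+1}^{e,j},\pi_{t+1}^{e,j}\big):=\big(\tfrac12,\tfrac12\big),\qquad 1\le j\le h_e. \tag{12b}$$

The price records work that was sent but not accepted. Any part of this record lost through projection or expiry becomes an *overflow*

$$o_t^{e,j}:=\begin{cases}[\pi^+-1]^+,&j\le J-h_e,\\ [\pi^+-\frac12]^+,&j>J-h_e,\end{cases} \tag{13}$$

which the receiver forwards to the cloud. The decisions of node $n$ are

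$$x_t^i:=\frac{R_i}J\sum_{j=1}^Js_t^{i,j}\quad(i\in\mathcal I_n),\qquad
\chi_t^n:=\frac1J\sum_{j=1}^J\Big(\hat\chi_t^n(\mathbf z_t^{n,j})+\sum_{e\in\mathcal E_n^{\rm in}}R_eo_t^{e,j}\Big). \tag{14}$$

**Algorithm 1** StOSP at node $n$

1. **Initialize** the learners, and set all link states to $(1/2,1/2)$.
2. **for** $t=1,\dots,T$ **do**
3. Send the $J$ values $s$ or $y$ of each incident link to its other end, and project the received values onto $[0,1]$.
4. Compute (11) and (13), and play (14). On each incoming link, admit at most the announced amount $(R_e/J)\sum_js_t^{e,j}$.
5. Observe $(f_t^n,d_t^n)$, give the slopes (10) to the learners, and update the link states by (12).
6. **end for**

*Remark 2:* Recursion (11) has the form of a Peaceman–Rachford step [18]. Its energy identity, (21) below, is the lossless property of the scattering transformation [19], which was brought to distributed optimization with delays in [20]. Assigning one online learner to each iteration of an offline method is an idea from [21] and [22]. The new elements are the link-dependent lags in the stage index and the overflow rule. They turn a fractional cut into an exact barrier to information without closing any link.

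### B. Dynamic Regret and Queue Analysis

Call a node *honest* if it runs Algorithm 1 and satisfies A1–A3. The first lemma limits how far information travels.

*Lemma 1:* Suppose that all nodes $k$ with ${\rm dist}_{\mathbf h}(n,k)\le j-1$ are honest. Then the stage-$j$ learners and link states at $n$ are determined, at all times, by the data of these nodes.

*Proof:* See Appendix A. ∎

The second lemma shows that each reset costs at most $1/4$ in normalized units.

*Lemma 2:* Let both ends of link $e$ be honest, and let $v_1,\dots,v_T\in[0,1]$ have variation $P$. Then

$$\frac1J\sum_{t=1}^T\sum_{j=1}^J\big(\beta(y-v_t)-\alpha(s-v_t)+o\big)\le\frac{h_eT}{4J}+\frac14+P. \tag{15}$$

*Proof:* See Appendix B. ∎

The third lemma holds regardless of how the neighbors behave.

*Lemma 3:* At every honest node, the decisions (14) respect the capacities, and $Q_t^n\le D_n+R(\mathcal E_n^{\rm in})$ for all $t$.

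*Proof:* See Appendix C. ∎

For a sufficiently large absolute constant $c$, define the learning term

$$\epsilon_T(\mathbf u):=c\sum_i(G_i+\Lambda)\sqrt{TR_i(R_i+V_i)}, \tag{16}$$

where the sum is over all things. Each summand involves only the capacity, slope, and variation of one thing, and the variations need not be known.

*Theorem 1:* Under A1–A3 and (5), StOSP is $\mathcal P$-contained, its queues satisfy $Q_t^n\le D_n+R(\mathcal E_n^{\rm in})$, and for every benchmark

$${\rm Reg}_T(\mathbf u)\le\frac{\Lambda T}{4J}\sum_{e\in\mathcal E}R_eh_e+\epsilon_T(\mathbf u). \tag{17}$$

With the choice (6),

$${\rm Reg}_T(\mathbf u)\le\frac{\Lambda FT}4+\epsilon_T(\mathbf u). \tag{18}$$

*Proof:* See Appendix D. ∎

The guarantees extend to corrupted messages.

*Theorem 2:* Assume (5). Let the nodes in $\mathcal H$ be honest and the others arbitrary, and let $\partial\mathcal H$ be the set of links with exactly one end in $\mathcal H$.

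1) If $n\in\mathcal H$ is shielded from all nodes outside $\mathcal H$, its plans are the same as without the attack.
2) The queue bound of Theorem 1 holds at every node of $\mathcal H$.
3) For all $\mathbf u_t\in\mathcal X$ that satisfy the per-slot constraints at the nodes of $\mathcal H$, the regret summed over $\mathcal H$ is at most the right side of (17) plus $2\Lambda T\,R(\partial\mathcal H)$.

*Proof:* See Appendix D. ∎

The additional loss depends on the links between attackers and honest nodes, and not on how many nodes their messages reach.

*Remark 3:* For $\mathcal P=\emptyset$, take $J=1$ and $h_e=0$. With network parameters fixed and $V:=\sum_iV_i$, Theorem 1 gives regret $\mathcal O(\sqrt{T(1+V)})$ and fit $\mathcal O(1)$. The bounds in [1] have orders $T^{7/8}V$ and at least $T^{15/16}$, respectively, although they cover general constraints and do not need A3.

### C. Optimality of StOSP

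The linear term in (18) cannot be reduced.

*Theorem 3:* Under A1–A4, for every $\mathcal P$ there is a task mix with at most $N$ tasks that has the following property. For every $T$ and every $\mathcal P$-contained policy, there are time-invariant data, with piecewise linear aggregate delays, and a constant benchmark $\mathbf u$ such that

$$\mathbb E\big[{\rm Reg}_T(\mathbf u)+\Lambda\,{\rm Fit}_T\big]\ge\frac{\Lambda FT}4. \tag{19}$$

If $\mathcal P=\mathcal V\times\mathcal A$ for disjoint node sets $\mathcal V$ and $\mathcal A$, the same holds on the original single-task network.

*Proof:* See Appendix E. ∎

Combining the bounds answers the question of Section I.

*Corollary 1:* Under A1–A4, for every network and every requirement,

$$\max_{\text{task mixes}}\Pi=\frac{\Lambda F}4. \tag{20}$$

If $\mathcal P=\mathcal V\times\mathcal A$, the single-task price equals $\Lambda/4$ times the capacity of a minimum cut between $\mathcal V$ and $\mathcal A$.

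*Proof:* In any task mix, give each copy of link $e$ the lag $h_e$ from (6). Condition (5) still holds, and the capacities of the copies sum to at most $R_e$. Theorem 1 then gives $\Pi\le\Lambda F/4$, since $\epsilon_T=o(T)$ within the variation budget and the fit is bounded. Theorem 3 gives the reverse inequality. For a product requirement, $F$ is the minimum cut capacity by the max-flow min-cut theorem. ∎

## V. Containment in Typical Fog Networks

This section applies the results to several examples and compares StOSP with two alternatives. All comparisons are analytical and assume A1–A4.

### A. Containment Within $r$ Hops

Let $\mathcal P$ consist of all pairs more than $r$ hops apart. Take $J=r+1$ and $h_e=1$, so that each message has $r+1$ entries. Theorem 1 gives

$$\Pi\le\frac{\Lambda R(\mathcal E)}{4(r+1)}$$

on every topology, with no further dependence on size, degree, or expansion. Nodes more than $r+1$ hops from all attackers are entirely unaffected.

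This bound is attained with a single task for every $r$. Arrange the nodes in $r+2$ tiers, direct all links from one tier to the next, and let each intermediate node have equal incoming and outgoing capacity. Saturating all links gives a flow of value $R(\mathcal E)/(r+1)$ from the first tier to the last. These two tiers are shielded from each other, so Corollary 1 gives the matching lower bound. A line of $r+1$ equal links is the simplest case.

### B. Comparison With Alternatives

*1) Disconnection:* A policy could keep the links of a multicut idle, possibly choosing the multicut at random or changing it over time.

*Proposition 1:* Suppose that a single-task policy leaves the links in $\mathcal C_t$ unused in slot $t$, where the possibly random sets $\mathcal C_t$ do not depend on the data. Then some time-invariant data and constant benchmark satisfy

$$\mathbb E\big[{\rm Reg}_T(\mathbf u)+\Lambda\,{\rm Fit}_T\big]\ge\frac\Lambda4\sum_{t=1}^T\mathbb E\big[R(\mathcal C_t)\big].$$

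*Proof:* See Appendix F. ∎

For example, join three mutually shielded nodes to a hub by unit links. Disconnection closes two links and loses at least $\Lambda/2$ per slot. StOSP with $J=2$ and $h_e=1$ loses at most $3\Lambda/8$.

The gap becomes unbounded on expanders, the standard example for multicuts [10]. Take unit links, degrees at most $\Delta$, and at least $\eta|\mathcal S|$ links on the boundary of every node set $\mathcal S$ with $|\mathcal S|\le N/2$. Require containment within $r$ hops, where $\Delta^{r+1}\le N/2$. Every component left by a multicut has at most $N/2$ nodes, so the multicut has at least $\eta N/2$ links.

Disconnection therefore loses at least $\Lambda\eta N/8$ per slot, whereas StOSP loses at most $\Lambda\Delta N/(8(r+1))$. For fixed $\Delta$ and $\eta$, the ratio grows linearly in $r$ and reaches order $\log N$.

*2) Adaptive Stepsizes:* Apply the construction of Appendix E to a line of any length with link capacity $R$. It gives two time-invariant instances that differ only in the cloud delay of the last node. By (26), a policy with sublinear regret and fit on both must change the average server load of the first node by at least $R-o(1)$.

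The guarantee stated in [1] places TAOSP in this class. Adaptive stepsizes may slow an attack, but no policy in the class attenuates this one in the long run, however distant its source.

## VI. Conclusion

For convex Lipschitz delays and ample cloud links, containment costs at most $\Lambda F/4$ per slot, where $F$ is the maximum multicommodity flow between the pairs to be separated. StOSP achieves this online, with neighbor-to-neighbor messages and bounded queues. Under A4, the value is exact for the worst task mix on every network, and for a single task when one group is shielded from another.

Three questions remain. For a single task and a general requirement, we have proved only that $\Lambda F/4$ is an upper bound. Our tasks have fixed shares of each link, and dynamic sharing may have a different price. Finally, it would be useful to know the price when the cloud links are too small for A3.

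## Appendix A: Proof of Lemma 1

We use induction on $t$, simultaneously for all $n$ and $j$. At $t=1$, all variables are constants.

By (8)–(10), the next state of a stage-$j$ learner at $n$ depends only on the data of $n$ and the stage-$j$ variables stored at $n$. Neither the played average nor the overflow enters this update.

Now consider a link $e$ between $n$ and $k$. If $j\le h_e$, its next stage-$j$ state is constant by (12b). Otherwise, that state is computed from the stage-$(j-h_e)$ variables of $n$ and $k$. In this case $h_e\le j-1$, so $k$ is honest. Every node within distance $j-h_e-1$ of $n$ or $k$ is within distance $j-1$ of $n$. The induction hypothesis at stage $j-h_e$ completes the step. ∎

## Appendix B: Proof of Lemma 2

Define $E(\xi,\pi;v):=\frac12(\xi-v)^2+\frac12\pi^2$. Put $p:=s-\xi$ and $q:=y-\xi$, so that $\xi^+=\xi+p+q$ and $\pi^+=\pi+p-q$. Expanding gives

$$\begin{aligned}
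\beta(y-v)-\alpha(s-v)&=-\pi(p-q)-(\xi-v)(p+q)-p^2-q^2\\
&=E(\xi,\pi;v)-E(\xi^+,\pi^+;v).
\end{aligned} \tag{21}$$

For every real $w$,

$$\tfrac12w^2\ge\tfrac12\big([w]_0^1\big)^2+[w-1]^+,\qquad\tfrac12w^2\ge\big[w-\tfrac12\big]^+.$$

Moreover, projecting $\xi^+$ onto $[0,1]$ does not increase its distance from $v\in[0,1]$. Hence, for $j\le J-h_e$, the value $E(\xi^+,\pi^+;v)$ is at least $o$ plus the energy of the state in (12a). For $j>J-h_e$, it is at least $o$.

Let $S_t(v):=\sum_jE(\xi_t^{e,j},\pi_t^{e,j};v)$. Each of the $h_e$ reset states has energy $E(\frac12,\frac12;v)\le\frac14$. Summing (21) over the stages therefore yields

$$\sum_{j=1}^J\big(\beta(y-v_t)-\alpha(s-v_t)+o\big)\le S_t(v_t)-S_{t+1}(v_t)+\frac{h_e}4.$$

We have $S_t\ge0$, $S_1\le J/4$, and $|S_t(v)-S_t(v')|\le J|v-v'|$ on $[0,1]$. Summing over $t$ and dividing by $J$ proves (15). ∎

## Appendix C: Proof of Lemma 3

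Since $\pi,s,y\in[0,1]$, (13) implies

$$o\le\tfrac32-y. \tag{22}$$

Also, $\hat\chi_t^n(\mathbf z)\le D_n+\sum_{e\in\mathcal E_n^{\rm in}}R_ey^e$. Thus $\chi_t^n\le D_n+\frac32R(\mathcal E_n^{\rm in})\le R_{nc}$. The plan respects the capacities by construction.

The admitted inflow is at most the announced one, so (1), (8), and (14) give

$$g_t^n(\mathbf x_t)\le d_t^n-d_{t-1}^n+\sum_{e\in\mathcal E_n^{\rm in}}\frac{R_e}J\sum_{j=1}^J(s-y-o).$$

By (11), $s-y-o=(\pi^+-o)-\pi$. For $j\le J-h_e$, we have $\pi^+-o=\min\{\pi^+,1\}\le\pi_{t+1}^{e,j+h_e}$. For each of the $h_e$ remaining stages, $\pi^+-o\le1/2$, which is the price in a reset stage. Consequently,

$$\sum_j(s-y-o)\le\sum_j\pi_{t+1}^{e,j}-\sum_j\pi_t^{e,j}.$$

Both sums on the right lie in $[0,J]$. The sum of $g_t^n(\mathbf x_t)$ over any interval therefore telescopes to at most $D_n+R(\mathcal E_n^{\rm in})$. The queue $Q_t^n$ is the largest such sum over intervals ending at $t$, including the empty one. ∎

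## Appendix D: Proof of Theorems 1 and 2

The plan of $n$ uses only stages $j\le J$. By Lemma 1 and (5), it is determined by the data of nodes that are not suspects of $n$, provided that these nodes are honest. This proves containment and part 1 of Theorem 2. The queue claims are Lemma 3.

For the regret, set $\mathbf u_0:=\mathbf 0$ and $v_t^i:=u_{t-1}^i/R_i$. The variation $P_i$ of this sequence is at most $1+V_i/R_i$. Fix an honest node $n$, and let $\mathbf v_t^n$ be the point with $s^i=v_t^i$ and $y^e=v_t^e$.

Feasibility of $\mathbf u_{t-1}$ gives $\hat\chi_t^n(\mathbf v_t^n)\le u_{t-1}^{nc}$, and hence $\psi_t^n(\mathbf v_t^n)\le f_t^n(\mathbf u_{t-1})$. By A2,

$$\sum_t\big(\psi_t^n(\mathbf v_t^n)-f_t^n(\mathbf u_t)\big)\le\sum_{i\in\mathcal I_n\cup\{nc\}}G_i(R_i+V_i). \tag{23}$$

By (14), A2, and Jensen's inequality,

$$f_t^n(\mathbf x_t)\le\frac1J\sum_j\Big(\psi_t^n(\mathbf z_t^{n,j})+\Lambda\sum_{e\in\mathcal E_n^{\rm in}}R_eo\Big). \tag{24}$$

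Next, apply (7) to all stage-$j$ learners at $n$, with the slopes (10). Convexity of $\psi_t^n$ gives

$$\begin{aligned}
&\sum_t\big(\psi_t^n(\mathbf z_t^{n,j})-\psi_t^n(\mathbf v_t^n)\big)\le c_0\sum_{i\in\mathcal I_n\cup\mathcal E_n^{\rm in}}R_i(G_i+3\Lambda)\sqrt{T(1+P_i)}\\
&\qquad+\Lambda\sum_t\Big(\sum_{e\in\mathcal E_n^{\rm in}}R_e\beta(y-v_t^e)-\sum_{e\in\mathcal E_n^{\rm out}}R_e\alpha(s-v_t^e)\Big).
\end{aligned} \tag{25}$$

Average (25) over $j$, combine it with (23) and (24), and sum over the honest nodes. A link with two honest ends contributes $\Lambda R_e$ times the left side of (15). By Lemma 2, this is at most

$$\frac{\Lambda R_eh_eT}{4J}+\Lambda\Big(\frac54R_e+V_e\Big).$$

Since $R_i+V_i\le TR_i$, we have $R_i+V_i\le\sqrt{TR_i(R_i+V_i)}$. The right side of (23), the first term on the right of (25), and the terms $\Lambda(\frac54R_e+V_e)$ are therefore absorbed by (16). This proves (17).

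Under (6), $h_e/J\le\ell_e+T^{-1/2}$. The resulting extra term $\Lambda R(\mathcal E)\sqrt T/4$ is also absorbed, which proves (18).

It remains to bound the contribution of a link in $\partial\mathcal H$. An honest sender contributes $-\alpha(s-v)\le2$ per stage and slot. For an honest receiver, use (22) and $-y\le\beta\le2-y$:

- If $y\ge v$, then $\beta(y-v)+o\le y(2-y)+\frac32-y\le\frac74$.
- If $y<v$, then $\beta(y-v)+o\le y(1-y)+\frac32-y\le\frac32$.

Each such link thus adds at most $2\Lambda R_eT$. ∎

## Appendix E: Proof of Theorem 3

*One task:* Let $\mathcal V$ and $\mathcal A$ be disjoint. Consider a flow from $\mathcal V$ to $\mathcal A$ given by $\varphi_e\in[-R_e,R_e]$, where positive values follow the direction of the link. Its net outflow is $\sigma_n\ge0$ at $n\in\mathcal V$ and zero outside $\mathcal V\cup\mathcal A$. Set $\sigma_n:=0$ for $n\notin\mathcal V$, and $\sigma:=\sum_n\sigma_n$. Note that $\sigma_n\le C_n\le R_{nn}$.

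Define two network-wide plans:

- Plan 0 puts $[-\varphi_e]^+$ on link $e$ and $\sigma_n$ on server $nn$.
- Plan 1 puts $[\varphi_e]^+$ on link $e$ and nothing on the servers.

Let $b_n$ be the inflow minus the outflow minus the server amount at $n$ under plan 0. The link amounts of the two plans differ by $\varphi_e$, so plan 1 gives the same value $b_n$ at every $n\notin\mathcal A$. Using plan 1 outside $\mathcal A$ and plan 0 on $\mathcal A$, we see that $-C_n\le b_n\le R(\mathcal E_n^{\rm in})$. Also, $\sum_nb_n=-\sigma$.

Give node $n$ the demand $d^n:=[-b_n]^+\le D_n$, and set $k_n:=[b_n]^+$. Links have zero delay. In state $\omega=0$, the node delays are

$$f^n=\Lambda[\chi^n-k_n]^++\lambda_nx^{nn},\qquad\lambda_n:=\begin{cases}\Lambda/2,&n\in\mathcal V,\\ \Lambda,&n\notin\mathcal V.\end{cases}$$

State $\omega=1$ is identical, except that the cloud delay is zero at the nodes of $\mathcal A$. Both states are admissible by A4, and they differ only in the data of $\mathcal A$.

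In state 0, take as benchmark $\mathbf u^0$ plan 0 with cloud amounts $k_n$. It is feasible because $d^n+b_n=k_n$, and it costs $\Lambda\sigma/2$. In state 1, take as $\mathbf u^1$ plan 1 with cloud amounts $k_n$ outside $\mathcal A$ and $R_{nc}$ on $\mathcal A$. It is feasible by A3, and it costs zero.

For an arbitrary decision $\mathbf x$, let $X$ and $X'$ be the total server amounts inside and outside $\mathcal V$. Summing (1) over the nodes and using $\sum_n(d^n-k_n)=\sigma$ gives

$$\sum_n(\chi^n-k_n)=\sigma-X-X'-\sum_ng^n(\mathbf x).$$

In state 0, the delay is at least $\Lambda\sum_n(\chi^n-k_n)+\Lambda X/2+\Lambda X'$. In state 1, it is at least $\Lambda X/2$. Therefore,

$$\begin{aligned}
\omega=0:&\quad f(\mathbf x)-f(\mathbf u^0)+\Lambda\sum_ng^n(\mathbf x)\ge\frac\Lambda2(\sigma-X),\\
\omega=1:&\quad f(\mathbf x)-f(\mathbf u^1)\ge\frac\Lambda2X.
\end{aligned} \tag{26}$$

If $\mathcal V$ is shielded from $\mathcal A$, then in every slot $\mathbb E[X]$ is the same in both states. Draw $\omega$ uniformly and keep it fixed over time. Summing (26) over $t$, and using ${\rm Fit}_T\ge\max\{0,\sum_{t,n}g^n(\mathbf x_t)\}$, gives

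$$\mathbb E\big[{\rm Reg}_T+\Lambda\,{\rm Fit}_T\big]\ge\frac{\Lambda\sigma T}4. \tag{27}$$

For $\mathcal P=\mathcal V\times\mathcal A$, a maximum flow has $\sigma=F$. At least one of the two states then satisfies (19).

*General requirements:* Take an optimal path flow in the dual of (2), and assign each path to the suspect $a$ of the pair that it joins. Create one task for each suspect $a$.

The capacity of link $e$ in task $a$ is the total weight of that task's paths through $e$. At each node, set the server capacity and the demand bound equal to the incident link capacity of the task. Set the cloud capacity to the smallest value allowed by A3. Since the path flow respects the link capacities, A3 and A4 show that the totals over tasks do not exceed the physical values. This is a task mix in which every copy satisfies A4.

Orient the paths of task $a$ toward $a$ and add them. This gives a flow from $\mathcal V_a:=\{n:(n,a)\in\mathcal P\}$ to $\{a\}$ of some value $\sigma^{(a)}$, where $\sum_a\sigma^{(a)}=F$.

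Apply the one-task construction to every task, with independent uniform states $\omega_a$. Changing $\omega_a$ alters only the data of a copy of $a$. Conditionally on the other states, the expected server load of $\mathcal V_a$ in task $a$ is therefore unchanged, and (27) holds for that task.

Regret and fit are additive over tasks, so their weighted sum has expectation at least $\Lambda FT/4$. Some realization of the states satisfies (19). ∎

## Appendix F: Proof of Proposition 1

Place each node in a set $\mathcal O$ independently with probability $1/2$. Call a link *free* if it starts in $\mathcal O$ and ends outside $\mathcal O$. Each link is free with probability $1/4$.

Nodes outside $\mathcal O$ have zero demand and zero delay. The demand of $n\in\mathcal O$ is the total capacity of its free outgoing links. Its delay is $\Lambda$ times the total amount placed on its cloud link, server, and other outgoing links. These data are admissible by A4. The benchmark saturates the free links and forwards their traffic to the cloud at the receivers, which costs zero.

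Let $\mathcal F_n$ be the set of free links leaving $n\in\mathcal O$. Since inflows are nonnegative and the links in $\mathcal C_t$ are unused, (1) gives

$$f^n(\mathbf x_t)+\Lambda g^n(\mathbf x_t)\ge\Lambda\Big(d^n-\sum_{e\in\mathcal F_n}x_t^e\Big)\ge\Lambda R(\mathcal F_n\cap\mathcal C_t).$$

Sum over $n\in\mathcal O$ and over $t$, and take expectations. The sets $\mathcal C_t$ are independent of $\mathcal O$, so the right side averages to $(\Lambda/4)\sum_t\mathbb E[R(\mathcal C_t)]$. Some realization of $\mathcal O$ attains at least this value. ∎
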